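# Approximation-Stable Clustering with No Loss of Accuracy: Optimal Cluster-Size Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering instance is $(1+\alpha,\epsilon)$-approximation-stable if every $(1+\alpha)$-approximate solution is $\epsilon$-close to an unknown target. Balcan, Blum and Gupta obtained error $O(\epsilon/\alpha)$ on such instances for $k$-median, for $k$-means and, when the clusters are large, for min-sum. They obtained error $\epsilon$, which is what a true $(1+\alpha)$-approximation gives, only for $k$-median with large clusters.

We obtain error $\epsilon$ for all three objectives, in polynomial time that does not depend on $\alpha$ or $\epsilon$. For every constant $\gamma>0$, clusters of size $\gamma\epsilon n/\alpha$ suffice for $k$-median, Euclidean $k$-means and min-sum. For $k$-means in general metrics, size $\gamma\epsilon n/\alpha^2$ suffices. Under the randomized Exponential Time Hypothesis, all four thresholds are optimal: $\gamma$ cannot tend to zero with $\alpha$, even if error $O(\epsilon)$ is allowed.

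## 1. INTRODUCTION

**Overview.** A clustering objective often stands in for a correct partition that the algorithm cannot see. Balcan, Blum and Gupta [2013], henceforth BBG, formalized this by assuming that every clustering within a factor $1+\alpha$ of optimal misclassifies less than an $\epsilon$ fraction of the $n$ points. They showed that error $O(\epsilon/\alpha)$ is then attainable, even for $\alpha$ so small that $(1+\alpha)$-approximation is NP-hard.

The factor $1/\alpha$ is a real loss. It makes the guarantee empty once $\epsilon$ is comparable to $\alpha$. We determine how large the target clusters must be for the loss to be removed altogether.

**Problem setup and results.** The table lists guarantees for algorithms whose running time is a polynomial independent of $\alpha$ and $\epsilon$. Here $0<\alpha\le1$, and $\gamma>0$ is any constant.

| Objective | Earlier error and required size | Size giving error $\epsilon$ here |
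|---|---|---|
| $k$-median | $\epsilon$, size $(4+15/\alpha)\epsilon n+2$ [BBG] | $\gamma\epsilon n/\alpha$ |
| Metric $k$-means | $O(\epsilon/\alpha)$, any size [BBG] | $\gamma\epsilon n/\alpha^2$ |
| Euclidean $k$-means | $O(\epsilon/\alpha)$, any size [BBG] | $\gamma\epsilon n/\alpha$ |
| Min-sum | $O(\epsilon/\alpha)$, size above $(6+120/\alpha)\epsilon n$ [BBG]; $O(\epsilon)$, size $100\epsilon n/\alpha^2$ [Balcan and Braverman 2009] | $\gamma\epsilon n/\alpha$ |

Our algorithms are deterministic and are told neither $\alpha$ nor $\epsilon$. They return a $(1+\alpha)$-approximation to the objective. They also tolerate clusters below the stated size, provided the total shortfall is at most $\epsilon n$ points.

We prove a matching lower bound for each row. Thus some condition on sizes is unavoidable, and $k$-means needs larger clusters in general metrics than in Euclidean space.

### 1.1 Related Work

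**Work on recovering a target clustering.** For $k$-means with clusters of size at least $(4+75/\alpha)\epsilon n+2$, BBG get error $\epsilon$ after declining to label $O(\epsilon n/\alpha)$ points. Our results remove these abstentions in Euclidean space, and show that they cannot be removed in general metrics. Balcan and Braverman [2009] also treat min-sum with arbitrary sizes, returning a short list that contains a clustering of error $O(\epsilon/\alpha)$. Schalekamp et al. [2010] observed that BBG's large-cluster $k$-median algorithm approximates the objective as well. We use this idea to choose among candidate outputs by cost, as do Awasthi et al. [2019] in their work on outliers.

**Approximation schemes under stability.** Awasthi, Blum and Sheffet [2010] get error $\epsilon$ for $k$-median and Euclidean $k$-means when all clusters have more than $\epsilon n$ points. Cohen-Addad and Schwiegelshohn [2017] give a local-search scheme that also covers general metrics, and Goyal et al. [2019] speed up the Euclidean case. The running times of these algorithms are exponential in $1/\alpha$. Our main gain over them is the removal of this dependence. They do not treat min-sum, where to our knowledge error $\epsilon$ at these sizes is new even for constant $\alpha$. From the first two papers we take the idea that only a few clusters are expensive and that these can be guessed.

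**Work on approximation algorithms.** Recent worst-case algorithms treat stable instances as a separate case [Charikar et al. 2026; Buhai et al. 2026], and a preprint gives ratio arbitrarily close to $1+2/e$ for $k$-median [OpenAI 2026]. These ratios are bounded away from one. For min-sum, Karthik et al. [2026] give an approximation scheme whose running time is doubly exponential in $k$.

## 2. DEFINITIONS, PRELIMINARIES AND MAIN RESULTS

### 2.1 The Objective Functions

Let $S$ be a set of $n\ge k\geq 2$ points in a metric space $(X,d)$. Distinct points may be at distance zero. A clustering $\mathcal C$ partitions $S$ into $k$ possibly empty parts $C_i$. The $k$-median ($p=1$), $k$-means ($p=2$) and min-sum costs are
$$\Phi(\mathcal C)=\sum_i\min_{c\in X}\sum_{x\in C_i}d(x,c)^p,\qquad \Phi(\mathcal C)=\sum_i\sum_{x\in C_i}\sum_{y\in C_i}d(x,y).$$
In *Euclidean* $k$-means, $X$ is a Euclidean space of any dimension and $S$ has rational coordinates. Otherwise $X$ is finite and given by its rational distances. The input length is $N$.

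Fix an optimal clustering $\mathcal C^*$ with nonempty parts $C_i^*$ of sizes $n_i$. We assume that its cost OPT is positive, since otherwise it suffices to group coincident points.

### 2.2 Distance and Approximation Stability

The distance between two clusterings is the fraction of points on which they disagree under the best matching of their parts. They are *$\epsilon$-close* if this distance is less than $\epsilon$.

**Definition 1.** An instance is *$(1+\alpha,\epsilon)$-approximation-stable*, or simply *stable*, with respect to a target $\mathcal C_T$ if every clustering of cost at most $(1+\alpha)\mathrm{OPT}$ is $\epsilon$-close to $\mathcal C_T$.

Throughout, $0<\alpha,\epsilon\le1$ and $m=\epsilon n$ is a positive integer. Rounding $\epsilon n$ up changes neither closeness nor stability. The target has nonempty parts $T_1,\dots,T_k$.

**Definition 2.** The *effective size* $s$ of the target is the largest integer with $\sum_i\max(0,s-|T_i|)\le m$.

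Thus $\min_i|T_i|\le s\le2n$. Put $\sigma=s/2$, and call an optimal cluster *small* if $n_i<\sigma$. Since $\mathcal C^*$ is $\epsilon$-close to the target, $\sum_i\max(0,s-n_i)\le2m$. This gives the following.

**Fact 2.1.** *(a) A family of optimal clusters of total size $B$ has at most $(B+2m)/s$ members. (b) There are at most $2m/\sigma$ small clusters, so they hold at most $2m$ points.*

**Lemma 2.2** (BBG, Lemma 2.2). *Take a clustering with nonempty parts and a set $R$ of reassignments of distinct points to clusters other than their own. For some $R'\subseteq R$ with $|R'|\ge|R|/3$, performing $R'$ gives a clustering at distance exactly $|R'|/n$ from the original.*

Two $(1+\alpha)$-approximations of a stable instance are at distance less than $2\epsilon$. Hence, among any $6m$ reassignments from $\mathcal C^*$, some subset raises the cost by more than $\alpha\mathrm{OPT}$.

### 2.3 Intuition and Challenges

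Stability gives most points an additive cost margin in favor of their own cluster. For $k$-median, moving a center by $r$ changes each point's cost by at most $r$, so rough centers preserve the margin. For $k$-means, a point at distance $w$ sees a change of order $rw$, which can overwhelm the margin when $w$ is large. For min-sum, a slight error in a cluster's size has the same effect.

In general metrics this obstacle is real for $k$-means, and it accounts for the extra factor $1/\alpha$. In the other two cases, the interaction between misplaced points is governed by matrices with few large eigenvalues. Once those few directions are guessed, a linear program halves the error in each round.

### 2.4 Main Results and Organization

An algorithm *solves* a stable instance if it returns a clustering of cost at most $(1+\alpha)\mathrm{OPT}$. Such a clustering is $\epsilon$-close to the target. Each algorithm below is deterministic and receives only the instance and an integer $t\ge2$.

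**Theorem 3.3** ($k$-median). *Stable instances with $s\ge\epsilon n/(t\alpha)$ can be solved in time $N^{O(t)}$.*

**Theorem 4.1** (Metric $k$-means). *Stable instances with $s\ge\epsilon n/(t\alpha^2)$ can be solved in time $N^{O(t)}$.*

**Theorems 4.6 and 5.3** (Euclidean $k$-means, min-sum). *Stable instances with $s\ge\epsilon n/(t\alpha)$ can be solved in time $N^{\mathrm{poly}(t)}$.*

Sections 3, 4 and 5 prove these results. Theorem A.1 in the appendix shows that in all four cases the exponent must grow with $t$.

To *guess* a quantity means to try every possibility and keep the cheapest resulting clustering. We abandon a guess if it produces an infeasible linear program or exceeds the running time proved for the correct guess.

## 3. THE $k$-MEDIAN PROBLEM

### 3.1 Implications of Stability

This subsection covers $p=1$ and $p=2$, including the Euclidean case. Let $c_i$ be an optimal center of $C_i^*$. For $x\in C_i^*$ put $w(x)=d(x,c_i)=\min_jd(x,c_j)$. Set
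$$\Delta=\frac{\alpha\mathrm{OPT}}{6m}.$$
Call $x\in C_i^*$ *ambiguous* if $d(x,c_j)^p<w(x)^p+\Delta$ for some $j\ne i$. The first lemma is essentially BBG's Lemma 3.1.

**Lemma 3.1.** *Fewer than $6m$ points are ambiguous.*

*Proof.* Otherwise there are $6m$ reassignments, every subset of which raises the cost by at most $6m\Delta=\alpha\mathrm{OPT}$. This contradicts the consequence of Lemma 2.2. □

Let $A$ be a list of $k$ centers of cost $O(\mathrm{OPT})$. Local search finds one in polynomial time [Arya et al. 2004; Gupta and Tangwongsan 2008]. In Euclidean space we take these centers from $S$, which loses only a constant factor. Let $a_i$ be a member of $A$ nearest to $c_i$.

**Lemma 3.2.** *We have $\sum_in_id(a_i,c_i)^p=O(\mathrm{OPT})$. Moreover, for $0<r<\Delta^{1/p}/4$ there is a set $E$ of $O(\mathrm{OPT}/(r^ps))$ indices such that every $j\notin E$ satisfies*
$$d(a_j,c_j)\le r\quad\text{and}\quad d(c_j,c_i)\ge\Delta^{1/p}/2\ \text{ for all }i\ne j.$$
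*In particular, the points $a_j$ with $j\notin E$ are distinct.*

*Proof.* For $x\in C_i^*$ we have $d(a_i,c_i)^p\le2w(x)^p+2d(x,A)^p$. Summing over $x$ proves the first claim.

Call $x$ good if it is unambiguous and $w(x)\le\Delta^{1/p}/2$. At most $6m+4\mathrm{OPT}/\Delta$ points are not good. Let $E$ consist of the clusters that have no good point or have $d(a_i,c_i)>r$. Since $6m\le\mathrm{OPT}/\Delta\le\mathrm{OPT}/r^p$, their total size is $O(\mathrm{OPT}/r^p)$. Fact 2.1(a) now bounds $|E|$.

A good point of $C_j^*$ is within $\Delta^{1/p}/2$ of $c_j$ and at least $\Delta^{1/p}$ from every other center. This gives the separation. □

### 3.2 The Algorithm

> **Algorithm 1.**
> 1. Compute $A$.
> 2. Guess $O(t)$ members of $A$, and replace them by guessed points of $X$.
> 3. Assign every point to a nearest center.
> 4. Return the resulting clustering of least cost $\Phi$.

Step 4 evaluates each clustering with its own best centers. The centers used in Step 3 need not have near-optimal cost.

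If $|E|=O(t)$, one guess uses $a_j$ for $j\notin E$ and $c_j$ for $j\in E$. Whenever this guess sends $x$ to cluster $j$, the triangle inequality gives
$$d(x,c_j)\le w(x)+2r.\tag{1}$$

**Theorem 3.3.** *Algorithm 1 solves stable $k$-median instances with $s\ge m/(t\alpha)$ in time $N^{O(t)}$.*

*Proof.* Take $r=\Delta/5$, so that $|E|=O(m/(\alpha s))=O(t)$. Evaluate the clustering of the guess above at the centers $c_j$. By (1), only ambiguous points are misplaced, and each pays less than $\Delta$ extra. The total excess is at most $6m\Delta=\alpha\mathrm{OPT}$. □

## 4. THE $k$-MEANS PROBLEM

### 4.1 General Metrics

**Theorem 4.1.** *Algorithm 1 solves stable metric $k$-means instances with $s\ge m/(t\alpha^2)$ in time $N^{O(t)}$.*

*Proof.* Take $r^2=\alpha\Delta/64$, so that $|E|=O(m/(\alpha^2s))=O(t)$. By (1), a point $x$ sent to cluster $j$ has excess
$$e(x):=d(x,c_j)^2-w(x)^2\le4rw(x)+4r^2\le\frac\Delta2+\frac{16r^2w(x)^2}{\Delta}.\tag{2}$$
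Here we used $4rw\le\Delta/4+16r^2w^2/\Delta$ and $4r^2\le\Delta/4$. The last term of (2) equals $\alpha w(x)^2/4$.

A misplaced unambiguous point has $e(x)\ge\Delta$, so (2) gives $e(x)\le\alpha w(x)^2/2$. An ambiguous point has $e(x)\le\Delta/2+\alpha w(x)^2/4$. The total excess is at most $3m\Delta+\alpha\mathrm{OPT}/2=\alpha\mathrm{OPT}$. □

The same inequality shows how the error degrades below the threshold.

**Proposition 4.2.** *There is a constant $C$ such that, if $s\ge Cm/\alpha$, assigning each point to a nearest member of $A$ has error $O(\epsilon+\epsilon m/(\alpha^2s))$.*

*Proof.* Take $r^2=C'\mathrm{OPT}/s$, with $C'$ so large that Lemma 3.2 gives $E=\emptyset$. Choose $C$ so that $r^2\le\Delta/64$. By (2), a misplaced unambiguous point has $w(x)^2\ge\Delta^2/(32r^2)$. There are $O(m^2/(\alpha^2s))$ such points. Ambiguous points and disagreements between $\mathcal C^*$ and the target add at most $7m$ errors. □

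### 4.2 Descent over a Polytope

The tools of this subsection serve both Euclidean $k$-means and min-sum.

A *fractional clustering* is a matrix $z\in[0,1]^{S\times[k]}$ whose rows sum to one. Write $z_i$ for its $i$th column, $z^*$ for the indicator matrix of $\mathcal C^*$, and $\|\cdot\|$ for the entrywise $\ell_1$ norm. Define scores
$$g(z)_{xi}=|x-\mu_i(z)|^2\quad(k\text{-means}),\qquad g(z)_{xi}=\sum_{x'}d(x,x')z_{x'i}\quad(\text{min-sum}),$$
where $\mu_i(z)$ is the mean of $S$ with weights $z_i$. For $k$-means we use only polytopes on which all column sums are positive. Put $\Phi(z)=\langle g(z),z\rangle$ and $g^*=g(z^*)$.

Any $z$ can be rounded to a clustering of cost at most $\Phi(z)$. For $k$-means, assign each point to a nearest $\mu_i(z)$. For min-sum, $d(x,x)=0$ makes $\Phi$ affine in each row, so the rows can be made integral one at a time.

> **Algorithm 2.** The input is a polytope $P$ of fractional clusterings.
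> 1. Choose a vertex $z^0$ of $P$.
> 2. For $\ell=0,\dots,\lceil\log_2(2n)\rceil$, let $z^{\ell+1}$ be a vertex of $P$ minimizing $\langle g(z^\ell),\cdot\rangle$.
> 3. Round the last iterate.

This is the method of Frank and Wolfe [1956] with full steps. For $k$-means it is a constrained form of Lloyd's algorithm; see Pokojovy et al. [2026] for that connection. The iterates are vertices, so their bit lengths stay polynomial.

**Lemma 4.3.** *Let $z^*\in P$, $M\ge1$ and $0<\delta\le\Delta/6$, where $\Delta$ is any positive number. Suppose that all $y,z\in P$ satisfy*
$$\langle g^*,z-z^*\rangle\ge\Delta\left(\tfrac12\|z-z^*\|-M\right),\tag{G}$$
$$|\langle g(y)-g^*,z-z^*\rangle|\le\delta\left(\|y-z^*\|+\|z-z^*\|+M\right).\tag{F}$$
*Then Algorithm 2 returns a clustering of cost at most $\mathrm{OPT}+51\delta M$.*

*Proof.* Put $e_\ell=\|z^\ell-z^*\|$. Since $\langle g(z^\ell),z^{\ell+1}-z^*\rangle\le0$, the hypotheses give
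$$\Delta(e_{\ell+1}/2-M)\le\langle g^*,z^{\ell+1}-z^*\rangle\le\delta(e_\ell+e_{\ell+1}+M).$$
Thus $e_{\ell+1}\le e_\ell/2+7M/2$. As $e_0\le2n$, the last two iterates have $e_\ell\le8M$. The last iterate $z$ therefore has $\langle g^*,z-z^*\rangle\le17\delta M$.

For $k$-means, weighted means are optimal centers, so $\Phi(z)\le\langle g^*,z\rangle\le\mathrm{OPT}+17\delta M$. For min-sum,
$$\Phi(z)=\mathrm{OPT}+2\langle g^*,z-z^*\rangle+\langle g(z)-g^*,z-z^*\rangle,\tag{3}$$
and (F) bounds the last term by $17\delta M$. □

Stability will supply (G). To enforce (F) we enumerate over a top eigenspace, as Kolla [2010] and Arora, Barak and Steurer [2010] do for unique games. Guessing linear constraints that make a quadratic objective nearly linear goes back to Arora, Karger and Karpinski [1999]. Here the error must also shrink with the distance from $z^*$.

**Lemma 4.4.** *Let $K$ be a symmetric matrix indexed by $U\subseteq S$, let $\tau>0$, and let $\rho\ge\max(1,\|K\|_F^2/\tau^2)$. We can efficiently list $(\rho n)^{O(\rho)}$ polytopes covering $[0,1]^U$ with the following property. If $u$ and $v$ are both differences of points of the same polytope, then*
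$$|u^\top Kv|\le2\tau(\|u\|+\|v\|).$$

*Proof.* At most $\rho$ eigenvalues of $K$ exceed $\tau$ in absolute value, and their absolute values sum to at most $\rho\tau$. Take orthonormal eigenvectors for them. For each such vector $q$, cut the range $[-\sqrt n,\sqrt n]$ of $\langle q,\cdot\rangle$ into intervals of length $1/(2\rho)$. A polytope is given by a choice of one interval for each $q$.

Then $|\langle q,v\rangle|\le1/(2\rho)$ and $|\langle q,u\rangle|\le\|u\|$, so the large eigenvalues contribute at most $\tau\|u\|/2$. The entries of $u$ and $v$ lie in $[-1,1]$, so the other eigenvalues contribute at most
$$\tau\|u\|_2\|v\|_2\le\tau(\|u\|+\|v\|)/2.$$
This proves the bound with a factor two to spare. The slack allows a rational approximate eigendecomposition with polynomially many bits. □

From now on assume $s\ge m/(t\alpha)$. Guess $s$ and a power of two $V$ with $\mathrm{OPT}\le V<2\mathrm{OPT}$. Put $\lambda=\eta V/(t^2s)$, where $\eta$ is a sufficiently small absolute constant. Constants in $O(\cdot)$ may depend on $\eta$. We have
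$$\lambda\le\frac{2\eta\alpha\mathrm{OPT}}{tm},\qquad\mathrm{OPT}=O(t^2\lambda\sigma).\tag{4}$$

We check (F) column by column. For a fixed $i$, write
$$u=z_i-z_i^*,\qquad v=y_i-z_i^*,\qquad Q_i=\langle g(y)_i-g_i^*,u\rangle.$$

**Lemma 4.5.** *Suppose we know $n_i$, a point $a_i$, and a set $U_i$ with $C_i^*\subseteq U_i\subseteq S$ such that*
$$\sum_{x\in U_i}|x-a_i|^2=O(t^2\mathrm{OPT})\ \ (k\text{-means}),\qquad\sum_{x\in U_i}n_id(x,a_i)=O(t^2\mathrm{OPT})\ \ (\text{min-sum}).$$
*Then one of $n^{\mathrm{poly}(t)}$ guesses gives linear constraints on column $i$ that are satisfied by $z^*$ and fix the column sum at $n_i$. If $y$ and $z$ satisfy them, then $|Q_i|\le8\lambda\sigma$ when $C_i^*$ is small, and $|Q_i|\le2\lambda(\|u\|+\|v\|)$ otherwise.*

*Proof.* Require the column to have sum $n_i$ and support in $U_i$. Then $u$ and $v$ each sum to zero. Expanding $Q_i$ gives $Q_i=-u^\top Kv$, where for the two objectives respectively
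$$K_{xx'}=\frac2{n_i}\langle x-a_i,x'-a_i\rangle,\qquad K_{xx'}=d(x,a_i)+d(x',a_i)-d(x,x').$$
In the second case $0\le K_{xx'}\le2\sqrt{d(x,a_i)d(x',a_i)}$ by the triangle inequality. So in both cases the hypothesis gives $\|K\|_F=O(t^2\mathrm{OPT}/n_i)$.

Apply Lemma 4.4 with $\tau=\lambda\sigma/n_i$. By (4) we may take $\rho=O(t^8)$. Guess a polytope containing $z_i^*$. If $n_i\ge\sigma$, then $\tau\le\lambda$. Otherwise use $\|u\|,\|v\|\le2n_i$. □

By Fact 2.1(b), the small clusters treated in this way contribute at most $16\lambda m$ to (F) in total.

### 4.3 Euclidean Space

**Theorem 4.6.** *Stable Euclidean $k$-means instances with $s\ge m/(t\alpha)$ can be solved in time $N^{\mathrm{poly}(t)}$.*

*Proof.* Apply Lemma 3.2 with $r=\sqrt\Delta/8$. It gives $|E|=O(t)$ and
$$\sum_j\sum_{x\in C_j^*}|x-a_j|^2=O(\mathrm{OPT}).\tag{5}$$
Add to $E$ all small clusters and all clusters whose inner sum in (5) exceeds $\lambda\sigma$. By Fact 2.1(b) and (4), now $|E|=O(t^2)$.

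For $i\in E$, redefine $a_i$ as a point of $S$ nearest to $c_i$. Then $n_i|a_i-c_i|^2$ is at most the cost of $C_i^*$, so (5) still holds. Guess the $|E|$ members of $A$ that are not used by clusters outside $E$. Guess also $(a_i,n_i)$ for each $i\in E$. We now constrain each column.

*Columns $i\in E$.* Let $U_i$ consist of the points $x\in S$ satisfying
$$|x-a_i|^2\le16|x-a_j|^2\ \ (j\notin E),\qquad|x-a_i|^2\le8|x-a_j|^2+8V/n_j\ \ (j\in E).$$

We check that $C_i^*\subseteq U_i$. A point $x\in C_i^*$ has $|x-a_i|\le2|x-c_i|\le2|x-c_j|$ for every $j$. For $j\in E$, the required inequality follows from $|a_j-c_j|^2\le V/n_j$. For $j\notin E$, we have $|x-c_j|\ge|c_i-c_j|/2\ge2r$, and hence $|x-c_j|\le2|x-a_j|$.

For each $x\in U_i$, use the inequality whose index $j$ is the optimal cluster of $x$. Summing and applying (5) gives
$$\sum_{x\in U_i}|x-a_i|^2\le O(\mathrm{OPT})+8|E|V=O(t^2\mathrm{OPT}).$$
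Impose the constraints of Lemma 4.5.

*Columns $i\notin E$.* Impose
$$\sum_xz_{xi}\ge\sigma,\qquad\sum_xz_{xi}|x-a_i|^2\le\lambda\sigma.$$
Both hold for $z^*$. To bound $Q_i$, place the origin at $a_i$, and put $Y=\sum_xy_{xi}$ and $\mu=\mu_i(y)$. Cauchy–Schwarz gives
$$|\mu|^2\le\lambda,\qquad|c_i|^2\le\lambda\sigma/n_i\le\lambda,\qquad\Big|\sum_xu_xx\Big|\le\sqrt{2\lambda\sigma\|u\|},$$
and the last bound also holds with $v$ in place of $u$. Next,
$$Y(\mu-c_i)=\sum_xv_xx-(Y-n_i)c_i,\qquad|Y-n_i|\le\sqrt{\|v\|\max(Y,n_i)}.$$
Since $Y,n_i\ge\sigma$, it follows that $|\mu-c_i|\le(1+\sqrt2)\sqrt{\lambda\|v\|/\sigma}$. Therefore
$$|Q_i|=\Big|(|\mu|^2-|c_i|^2)\sum_xu_x-2\Big\langle\sum_xu_xx,\ \mu-c_i\Big\rangle\Big|\le\lambda\|u\|+7\lambda\sqrt{\|u\|\|v\|}\le5\lambda(\|u\|+\|v\|).$$

*Conclusion.* On the resulting polytope, (F) holds with $\delta=5\lambda$ and $M=6m$. A fractional clustering $z$ moves mass $\|z-z^*\|/2$ out of its optimal cluster. No move lowers the score $g^*$, and each unit of unambiguous mass raises it by at least $\Delta$. So Lemma 3.1 gives (G).

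By (4), a small enough $\eta$ ensures $\delta\le\Delta/6$ and $51\delta M\le\alpha\mathrm{OPT}$. Lemma 4.3 completes the proof. □

## 5. THE MIN-SUM CLUSTERING PROBLEM

### 5.1 The High-Level Idea

We again build a polytope for Algorithm 2, keeping the parameters $V$ and $\lambda$ of Section 4.2. Two things change. Reassigned points interact with one another, so the margin needs a new proof. Also, clusters of different sizes live at different distance scales, so we find their representatives from local density.

### 5.2 Properties of Min-Sum Clustering

Write $f_i(x)=g_{xi}^*=\sum_{y\in C_i^*}d(x,y)$, and put $w(x)=f_i(x)$ for $x\in C_i^*$. Then $\sum_xw(x)=\mathrm{OPT}$. Moving a single point cannot lower the cost, so $w(x)=\min_jf_j(x)$. The triangle inequality gives
$$|f_i(x)-n_id(x,y)|\le f_i(y).\tag{6}$$

In this section set
$$\Delta=\frac{\alpha\mathrm{OPT}}{312\,tm}.$$
Call $x$ *ambiguous* if its optimal cluster is small, or if $f_j(x)<w(x)+\Delta$ for some other cluster $j$ that is not small.

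**Lemma 5.1.** *At most $578tm$ points are ambiguous.*

*Proof.* Otherwise, by Fact 2.1(b), at least $576tm$ ambiguous points lie outside the small clusters. The $6m$ of them with the least values of $w$ have total weight at most $\mathrm{OPT}/(96t)$. Move any subset of these to the clusters witnessing their ambiguity, and consider the expansion (3).

The linear term is at most $12m\Delta$. In the quadratic term, only pairs that enter the same cluster or leave the same cluster contribute positively. If $Y$ is the set entering, or the set leaving, cluster $i$, then (6) gives
$$\sum_{x,y\in Y}d(x,y)\le\frac{2|Y|}{n_i}\sum_{x\in Y}f_i(x),\qquad\frac{2|Y|}{n_i}\le\frac{12m}\sigma\le24\alpha t.$$
Each moved point contributes at most $2w(x)+\Delta$ to the sums of $f_i(x)$. So the cost rises by at most
$$12m\Delta+24\alpha t\Big(\frac{\mathrm{OPT}}{48t}+6m\Delta\Big)\le\frac{\alpha\mathrm{OPT}}2+156tm\Delta=\alpha\mathrm{OPT}.$$
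This contradicts the consequence of Lemma 2.2. □

Call $x$ *good* if it is unambiguous and $w(x)\le\lambda/4$, and *bad* otherwise. There are at most $578tm+4\mathrm{OPT}/\lambda=O(t^2s)$ bad points. By (4) we may assume $13\lambda<\Delta$. Consequently,
$$\text{if $y$ is good, $C_j^*$ is not small, and $f_j(y)\le13\lambda$, then $y\in C_j^*$.}\tag{7}$$

We choose representatives by a variant of the greedy rule of Mettu and Plaxton [2003]. Let $B(x,r)$ denote the closed ball in $S$, and put
$$r(x)=\min\{r>0:\ r\,|B(x,r)|\ge\lambda\},\qquad B_x=B(x,r(x)).$$
Scan the points with $r(x)\le2\lambda/\sigma$ in nondecreasing order of $r(x)$. Keep $x$ unless a previously kept point is within distance $3r(x)$ of it. Let $A$ be the set of kept points.

**Lemma 5.2.** *We have $|A|\le k+O(t^2)$. There is a set $E$ of $O(t^2)$ clusters, including all small ones, and there are distinct points $a_j\in A$ for $j\notin E$, such that*
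$$f_j(a_j)\le7\lambda,\qquad n_j\le\nu_j\le4n_j,\quad\text{where }\nu_j:=2\lambda/r(a_j).$$

*Proof.* For distinct $a,a'\in A$, the balls $B_a$ and $B_{a'}$ are more than $\max(r(a),r(a'))$ apart. Each holds at least $\sigma/2$ points. Call $a\in A$ *clean* if more than half of $B_a$ is good. Counting bad points shows that only $O(t^2)$ members of $A$ are not clean.

Suppose that $C_j^*$ has good points $x\in B_a$ and $x'\in B_{a'}$, where $a\ne a'$ are clean. By (6),
$$r(a)<d(x,x')\le\lambda/(2n_j),$$
so $|B_a|>2n_j$. Every $y\in B_a$ has $f_j(y)\le f_j(x)+2n_jr(a)<2\lambda$. By (7), all good points of $B_a$ lie in $C_j^*$. There are thus at most $n_j$ of them, contradicting cleanness. So at most $k$ members of $A$ are clean, which bounds $|A|$.

Now let $C_j^*$ have a good point $x_j$. At least half of $C_j^*$ lies within $2\lambda/n_j$ of $x_j$, so $r(x_j)\le2\lambda/n_j\le2\lambda/\sigma$. The scan therefore keeps a point $a_j$ with
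$$r(a_j)\le2\lambda/n_j,\qquad d(x_j,a_j)\le6\lambda/n_j.$$
Hence $\nu_j\ge n_j$, and $f_j(a_j)\le7\lambda$ by (6).

These points are distinct. Indeed, if $a_j=a_l$ and $n_j\le n_l$, then $f_j(x_l)\le7\lambda+6\lambda$, and (7) gives $j=l$.

Let $E$ consist of the clusters that have no good point or whose $a_j$ is not clean. Fact 2.1(a) and distinctness give $|E|=O(t^2)$. For $j\notin E$, every $y\in B_{a_j}$ has $f_j(y)\le9\lambda$. By (7) and cleanness, $n_j>|B_{a_j}|/2\ge\nu_j/4$. □

### 5.3 The Algorithm for Min-Sum Clustering

**Theorem 5.3.** *Stable min-sum instances with $s\ge m/(t\alpha)$ can be solved in time $N^{\mathrm{poly}(t)}$.*

*Proof.* Compute $A$, and guess its $O(t^2)$ members that are not used by clusters outside $E$. For $i\in E$, let $a_i$ be a minimizer of $f_i$ over $S$, so that $f_i(a_i)\le\mathrm{OPT}/n_i$. Call $i$ *tight* if $f_i(a_i)\le63\lambda$, and *loose* otherwise. Every index outside $E$ is tight.

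For each $i\in E$, guess $a_i$, $n_i$, and whether $i$ is tight. Require column $i$ to sum to $n_i$. The remaining constraints are as follows.

*Tight columns.* Impose $\sum_xz_{xi}d(x,a_i)\le63\lambda$, which holds for $z^*$. Then
$$|Q_i|\le\sum_{x,x'}|u_x||v_{x'}|\big(d(x,a_i)+d(x',a_i)\big)\le126\lambda(\|u\|+\|v\|).$$

*Loose columns.* Let $U_i$ consist of the points $x\in S$ satisfying
$$\nu_jd(x,a_j)\ge\max\{56\lambda,\ n_id(x,a_i)/4\}\quad\text{for all }j\notin E,\tag{8}$$
$$n_id(x,a_i)\le2n_jd(x,a_j)+2V/n_j\quad\text{for all }j\in E.\tag{9}$$

We first check that $C_i^*\subseteq U_i$. If $x\in C_i^*$, then $w(x)\ge f_i(a_i)>63\lambda$. By (6), for every $j$,
$$n_id(x,a_i)\le2w(x),\qquad w(x)\le f_j(x)\le n_jd(x,a_j)+f_j(a_j).$$
For $j\in E$ these give (9). For $j\notin E$ they give
$$\nu_jd(x,a_j)\ge w(x)-7\lambda\ge\max\{56\lambda,\ w(x)/2\},$$
which implies (8).

Next we bound $\sum_{x\in U_i}n_id(x,a_i)$. By (9), the points of $U_i\cap C_j^*$ with $j\in E$ contribute at most $2n_jf_j(a_j)+2V\le6\mathrm{OPT}$ for each such $j$. If $x\in U_i\cap C_j^*$ with $j\notin E$, then (8) gives $n_jd(x,a_j)\ge14\lambda$, and so
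$$w(x)\ge n_jd(x,a_j)-7\lambda\ge\frac{n_jd(x,a_j)}2\ge\frac{\nu_jd(x,a_j)}8\ge\frac{n_id(x,a_i)}{32}.$$
The whole sum is therefore at most $(6|E|+32)\mathrm{OPT}=O(t^2\mathrm{OPT})$. Impose the constraints of Lemma 4.5.

*Conclusion.* Put $M=580tm$ and $\delta=126\lambda$. Summing the bounds on $|Q_i|$ gives (F).

For (G), recall that no move lowers the score $g^*$. Of the mass $\|z-z^*\|/2$ that moves, at most $578tm$ belongs to ambiguous points. At most $2m$ goes to small clusters, because their column sums are fixed. Every remaining unit raises the score by at least $\Delta$.

By (4), a small enough $\eta$ ensures $\delta\le\Delta/6$ and $51\delta M\le\alpha\mathrm{OPT}$. By Lemma 4.3, Algorithm 2 solves the instance on the correct guess. There are $N^{\mathrm{poly}(t)}$ guesses in all. □

## 6. CONCLUSIONS AND OPEN QUESTIONS

Above an optimal size threshold, approximation stability yields the full accuracy of a $(1+\alpha)$-approximation for all three objectives. We do not improve BBG's polynomial-time bound $O(\epsilon/\alpha)$ for unrestricted cluster sizes.

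The exponent $O(t)$ is optimal for $k$-median. For metric $k$-means the best exponent lies between $\Omega(t^{1/3})$ and $O(t)$. For Euclidean $k$-means and min-sum our exponent is large, and it would be interesting to reduce it to $O(t)$ or to find a practical version of the descent.

## A. OPTIMALITY OF THE THRESHOLDS

The randomized Exponential Time Hypothesis (rETH) states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c_0\nu})$. By Calabro et al. [2008], the same then holds, with another constant, for formulas with at most one satisfying assignment.

The sparsification lemma [Impagliazzo et al. 2001] writes a formula as a disjunction of $2^{\zeta\nu}$ formulas with $O_\zeta(\nu)$ clauses on the same variables, for any $\zeta>0$. It preserves the promise of at most one solution. Hence, under rETH, there is $c_1>0$ such that finding the solution of a uniquely satisfiable 3-CNF $\varphi$ with $|\varphi|$ clauses is impossible in randomized time $O(2^{c_1|\varphi|})$.

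**Theorem A.1.** *Assume rETH. There is $c>0$ such that the following holds for all $H\ge1$, $\alpha_0>0$ and $t\ge H/c$. Consider the task of finding, with probability $2/3$, a clustering $H\epsilon$-close to the target of a stable instance with $\alpha\le\alpha_0$, where $\alpha$ and $\epsilon$ are given.*

*(a) For $k$-median, Euclidean $k$-means and min-sum, this is impossible in time $O(N^{ct})$, even if all target clusters have size at least $\epsilon n/(t\alpha)$.*

*(b) For metric $k$-means, it is impossible in time $O(N^{c(t/H)^{1/3}})$, even if all target clusters have size at least $\epsilon n/(t\alpha^2)$.*

Thus the constant $\gamma$ in our thresholds cannot be replaced by any function tending to zero with $\alpha$. Part (b) also shows that the term $\epsilon m/(\alpha^2s)$ in Proposition 4.2 has the best order attainable in polynomial time.

*Proof.* Let $\varphi$ be uniquely satisfiable, and split its clauses into $\kappa$ nearly equal blocks, where $\kappa$ is a large constant. Let $W_i$ be the set of satisfying assignments of block $i$ on its own variables. Then $|W_i|\le2^{3\lceil|\varphi|/\kappa\rceil}$. Exactly one selection of a member from each $W_i$ is pairwise consistent. Call it the *true* selection.

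Each construction below has size and construction time $2^{O(|\varphi|/\kappa)}$, with an absolute constant in the exponent. From an $H\epsilon$-close clustering we recover the solution of $\varphi$ within the same time. So any clustering algorithm has exponent $\Omega(\kappa)$, and it remains to relate $\kappa$ to $t$.

**$k$-median and metric $k$-means.** We adapt the covering gadgets of Feige [1998] and Guha and Khuller [1999]. Round $H$ up to a power of two. Fix an integer $L\ge5\kappa$, and put
$$k=\kappa,\quad\ell=3\lceil|\varphi|/k\rceil+1,\quad G=2^{\ell-2},\quad m=G/H,\quad s_0=2GkL^p.$$
For large formulas $m$ is an integer.

For $i<j$ and $a\in W_i\cup W_j$, let $\pi_{ij}(a)\in\mathbb F_2^\ell\setminus\{0\}$ list the values that $a$ gives to the variables shared by the two blocks, padded with ones. Create a *test point* $(i,j,\xi)$ for every $i<j$ and $\xi\in\mathbb F_2^\ell$. It is *covered* by those $a\in W_i$ with $\langle\xi,\pi_{ij}(a)\rangle=0$ and by those $a\in W_j$ with $\langle\xi,\pi_{ij}(a)\rangle=1$.

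The true selection covers each test point exactly once. Every other selection leaves at least $G$ uncovered, because distinct nonzero vectors over $\mathbb F_2$ are linearly independent.

Add $s_0$ *core points* for each block $i$, joined to every member of $W_i$ by edges of length 1. Join each member of each $W_i$ to every test point, with length $L$ if it covers the point and $L+2$ otherwise. Let $X$ be this graph with its shortest-path metric, in which every edge is a shortest path. Let $S$ consist of the core and test points.

The target assigns each point to its nearest member of the true selection. There are $2Gk(k-1)$ test points, so with these centers the cost is
$$Z=ks_0+2Gk(k-1)L^p<2ks_0.$$

Consider any clustering and centers of cost less than $Z+mL^{p-1}$.

- Each block has a center in its core or in $W_i$, since otherwise its core pays at least $s_0L^p\ge5ks_0$. So each block has exactly one center. Every test point then pays at least $L^p$, and every core pays at least $s_0$.
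- No center is a core point, since its core would pay at least $s_0-2\ge mL^{p-1}$ extra.
- The centers form the true selection, since $G\ge m$ uncovered test points would each pay at least $L^{p-1}$ extra.
- Each misplaced point now pays at least $L^{p-1}$ extra, so fewer than $m$ points are misplaced.

The instance is therefore stable with $\epsilon n=m$ and
$$\alpha=\frac{mL^{p-1}}{2ks_0}=\frac1{4Hk^2L}.$$
This is at most $\alpha_0$ for large $L$. All target clusters have at least $s_0$ points. For $p=1$ we have $s_0=m/(2k\alpha)$, and for $p=2$ we have $s_0=m/(8Hk^3\alpha^2)$. So we may take $\kappa=\Theta(t)$ and $\kappa=\Theta((t/H)^{1/3})$ respectively.

An $H\epsilon$-close clustering has fewer than $G$ errors, so the majority of each core identifies its cluster. For $i<j$, the set of $\xi$ with $(i,j,\xi)$ in cluster $i$ differs in fewer than $G$ places from the hyperplane orthogonal to the true value of $\pi_{ij}$. Distinct hyperplanes differ in $2G$ places, so we recover that value. Choosing members of the $W_i$ that agree with all these values solves $\varphi$.

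**Min-sum and Euclidean $k$-means.** Form a graph on the disjoint union of the $W_i$, with vertices numbered $1,\dots,h$. Join two vertices if they lie in the same block or are inconsistent. The true selection is its only independent set $I^*$ of size $\kappa$.

Let $s_0$ be a sufficiently large fixed power of $h|\varphi|$. Create a *site* $b_0$ and *partner* sites $b_i,b_i'$ for $1\le i\le h$, each holding $s_0$ coincident points. Put $k=2h+1-\kappa$.

For every ordered pair $i\ne j$, create a test point $x$ with the following prices:

- $P_i(x)=1$ and $P_j(x)=2$;
- $P_0(x)=4$ if $ij$ is an edge, and $P_0(x)=3$ otherwise;
- $P_l(x)=5$ for every other $l$.

For min-sum, set $d(b_i,b_i')=5$, $d(x,b_l)=10+P_l(x)$ and $d(x,b_l')=15$. All other distances between distinct locations are 20. This is a metric. Put $\omega=2s_0$.

For $k$-means, take orthonormal vectors $e_l,e_l'$, put $\omega=1$, and set
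$$b_l=3e_l,\qquad b_l'=3e_l+2e_l',\qquad x=-\tfrac16\sum_lP_l(x)e_l-2\sum_le_l'.$$

Call a clustering *canonical* if it splits no site and each cluster holds either exactly one site or exactly one pair of partners. The merged pairs then form a set $I$ of $\kappa$ vertices. We compare three kinds of clusterings.

*Canonical clusterings.* Define the price paid by a test point $x$ as follows. For min-sum, it is the sum of its distances to the sites in its cluster, minus 10. For $k$-means, it is its squared distance to the mean of those sites, minus $|x|^2+9$. In both cases the price is $P_l(x)$ if the only site is $b_l$, and is at least 5 otherwise.

The cost equals a constant plus $\omega$ times the total price, up to an error of $\omega\,\mathrm{poly}(h)/s_0\le\omega/4$. The error comes from distances between test points, or from the shift they cause in the means.

Given $I$, the least price for the test point $(i,j)$ is 1 if $i\notin I$, is 2 if $i\in I$ and $j\notin I$, and is $P_0$ if $i,j\in I$. Every other cluster charges it at least 1 more. So the least total price is a constant plus twice the number of edges inside $I$.

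Let the target merge $I^*$ and give each test point its least price. Every other canonical clustering costs at least $\omega/2$ more.

*Noncanonical clusterings that split no site.* Such a clustering either merges more than $\kappa$ pairs of partners or puts two non-partner sites together.

For min-sum, the sites alone then cost at least $10(\kappa+1)s_0^2$, against $10\kappa s_0^2$ in the target. For $k$-means, a cluster of $q$ sites costs $s_0/q$ times the sum of their squared pairwise distances. This is at least $2s_0(q-1)$, and at least $7s_0$ more if the cluster contains non-partners. So the sites cost at least $2(\kappa+1)s_0$, against $2\kappa s_0$ in the target.

Test points never lower a cost, and they add only $\omega\,\mathrm{poly}(h)$ to the target. In both cases the excess over the target is at least $\omega s_0$.

*Clusterings that split a site.* Independently move each whole site to the cluster of one of its points, chosen uniformly. The expected cost does not increase: it is unchanged for min-sum, and unchanged for $k$-means if the centers are held fixed.

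Fix a split site, and condition on the choices for all other sites. At most one destination makes the result canonical. Indeed, the site must fill a cluster that has no site if there is one, and must otherwise join its partner. So the result is noncanonical with probability at least $1/s_0$. By the previous two cases, the original excess is at least $\omega$.

Thus the target is the unique optimum by a margin of at least $\omega/2$, and $\mathrm{OPT}\le6\kappa s_0\omega$. The instance is stable with $\epsilon n=1$ and $\alpha=1/(13\kappa s_0)$, which is at most $\alpha_0$ for large formulas. Its clusters have at least $s_0=\epsilon n/(13\kappa\alpha)$ points, so we may take $\kappa=\Theta(t)$.

Finally, a clustering with fewer than $H\le s_0/2$ errors places the majority of every site correctly. This reveals $I^*$ and solves $\varphi$. □
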